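# The price of uniqueness for regression medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deepest regression fit need not be unique, and the customary repair, averaging all deepest fits, can lower the depth. This article asks by how much, and whether another repair does better.

Let $p\ge 2$ be the number of parameters. Consider the distributions that give no mass to hyperplanes and have maximal regression depth at least $\delta$, where $\frac1{p+1}\le\delta\le\frac12$. Over this class, the worst-case depth of the average is exactly $\max\{0,\frac12-p(\frac12-\delta)\}$. The best worst-case depth of a single-valued equivariant rule is exactly $\max\{\frac1{p+1},\frac12-(p-1)(\frac12-\delta)\}$, and no continuous rule does better. The factor $p-1$ is attained by keeping the averaged slopes and refitting the intercept. The reason is topological: the complement of a depth region, together with the point at infinity, is simply connected.

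For $n$ points in general position, the averaged deepest line in simple regression has depth at least $\frac16-\frac{12}n$, and the constant $\frac16$ is sharp. For every $p\ge3$ there are arbitrarily large samples in general position that lie entirely above their averaged regression median.

**Key words and phrases:** regression depth, regression median, uniqueness, equivariance, center point, linking number.

## 1 Introduction

When a univariate distribution has several medians, they fill an interval, and its midpoint is again a median. The same repair works for the Tukey median, because halfspace depth regions are convex. In these location problems uniqueness costs nothing.

The regression depth (RD) of Rousseeuw and Hubert (1999) (RH99)[6] extends halfspace depth to linear models with $p$ parameters. A fit of depth at least $1/(p+1)$ always exists. This center point theorem is due to Amenta et al. (2000)[1] for samples and to Mizera (2002)[4] for general distributions; see also Karasev (2008)[2]. When several fits have maximal depth, the regression median is conventionally defined as their average (Van Aelst et al. (2002)[9]).

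Regression depth regions are not convex, however. Zuo (2019) (Z19)[11] found that the star cluster data CYG OB1 have three deepest lines of depth $21/47$, whose average has depth $20/47$. Z19 traces this phenomenon back to Mizera and Volauf (2002)[5] and to [9]. Zuo (2020)[12] added a set of four points in the plane for which the average has depth zero. In each of the two examples the loss amounts to one or two observations, so they leave open whether it matters for large samples or for populations.

How much depth must be given up to make the regression median unique? For distributions that give no mass to hyperplanes, this question has an exact answer. It is best expressed through the *deficit* $\frac12-\mathrm{RD}$.

- Averaging multiplies the minimal deficit by at most $p$, and this is sharp (Proposition 4.1). For $p\ge3$ it can destroy the center point guarantee altogether. With ten parameters, the maximal depth can be almost $45\%$ while the average has depth zero.
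- Refitting the intercept after averaging reduces the factor to $p-1$ (Proposition 4.2).
- One equivariant rule achieves both the factor $p-1$ and the depth $1/(p+1)$. No equivariant rule and no continuous rule has a better guarantee, at any level of the maximal depth (Proposition 4.3).

We know of no earlier bounds of this kind. The closest structural results are those of van Kreveld et al. (2008)[10] and Schnider and Soberón (2023)[8] on depth regions of hyperplane arrangements; see Remarks 4.1.

Section 2 defines the rules under study and their guarantees. Section 3 presents three extremal examples. Section 4 proves the general results and their consequences for samples. Section 5 concludes.

## 2 Regression medians and tie-breaking rules

### 2.1 Regression depth and its deficit

Throughout, $p\ge2$. An observation is $Z=(u,y)\in\mathbb R^{p-1}\times\mathbb R$, and $x=(1,u^\top)^\top$. A *fit* $\beta\in\mathbb R^p$ has residual $r(\beta)=y-x^\top\beta$.

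**Definition 2.1** (RH99) The regression depth of $\beta$ at the distribution $P$ of $Z$ is
$$\mathrm{RD}(\beta;P)=\inf_{v\ne0}P\big(r(\beta)\,x^\top v\ge0\big).$$
Its supremum over $\beta$ is denoted by $\mathrm{RD}^*(P)$, and the set of deepest fits by $M(P)$. We put
$$\Delta(\beta)=\tfrac12-\mathrm{RD}(\beta),\qquad \Delta^*=\tfrac12-\mathrm{RD}^*,\qquad R_\alpha=\{\beta:\mathrm{RD}(\beta)\ge\alpha\},$$
suppressing $P$ when it is clear.

Let $\mathcal P$ be the class of distributions that give probability zero to every hyperplane of $\mathbb R^p$. For $P\in\mathcal P$ and $v\neq 0$, define
$$f(\beta,v)=P\big(r(\beta)\,x^\top v>0\big).$$
This is the probability that $Z$ lies on one of the fits $\beta+tv$, $t>0$. The following facts are standard.

**Proposition 2.1** Let $P\in\mathcal P$.

(i) The function $f$ is continuous, $f(\beta,v)+f(\beta,-v)=1$, and $\mathrm{RD}(\beta)=\min_v f(\beta,v)$. Consequently
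$$2\Delta(\beta)=\max_h E\big[\operatorname{sgn}r(\beta)\,\operatorname{sgn}h(u)\big],\tag{1}$$
where $h$ ranges over the nonzero affine functions of $u$.

(ii) The function $t\mapsto f(\beta+tv,v)$ is nonincreasing.

(iii) For fixed $\beta_0$, we have $f(\beta,\beta-\beta_0)\to0$ as $\|\beta\|\to\infty$. Hence $R_\alpha$ is compact for $\alpha>0$, and $M(P)$ is nonempty and compact.

(iv) The convex hull of $\{v\ne0:f(\beta,v)<1/(p+1)\}$ does not contain $0$.

**Proof:** Part (i) follows by dominated convergence, since $r(\beta)x^\top v\neq0$ almost surely. Part (ii) follows from $r(\beta+tv)x^\top v=r(\beta)x^\top v-t(x^\top v)^2$.

The event in (iii) forces $|x^\top(\beta-\beta_0)|<|r(\beta_0)|$. If $\|\beta\|\to\infty$ and $\beta/\|\beta\|$ converges, the left side tends to infinity almost surely. The statement about $M(P)$ follows because $\mathrm{RD}^*\ge1/(p+1)$ by [4].

If (iv) failed, Carathéodory's theorem would express $0$ as a convex combination of at most $p+1$ such vectors. Almost surely one of them satisfies $r(\beta)x^\top v>0$. Their values of $f$ would then sum to at least one, a contradiction. ∎

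### 2.2 Rules and their guarantees

Let $\mathcal G$ be the group of maps $(u,y)\mapsto(Bu+c,\ sy+x^\top b)$ with $B$ nonsingular and $s\ne0$. It combines the regression, scale and affine transformations. Each $g\in\mathcal G$ sends the graph of a fit $\beta$ to the graph of a fit $g\beta$. The map $\beta\mapsto g\beta$ is affine, so it sends rays of fits to rays of fits. Thus $f$ and RD are invariant when $g$ is applied to both the fits and $P$.

**Definition 2.2** A *rule* is a map $T:\mathcal P\to\mathbb R^p$. It is *equivariant* if $T(gP)=gT(P)$ for all $g\in\mathcal G$. It is *continuous* if it is continuous in total variation. For $\frac1{p+1}\le\delta\le\frac12$, its *guarantee* is
$$\Gamma(T,\delta)=\inf\{\mathrm{RD}(T(P);P):\ P\in\mathcal P,\ \mathrm{RD}^*(P)\ge\delta\}.$$
An *averaging rule* is an equivariant rule $A$ such that $A(P)\in\operatorname{conv}M(P)$, and $A(P)$ is the centroid of $M(P)$ whenever $M(P)$ has positive volume.

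For sets of volume zero, any equivariant convention is allowed. For instance, one may take the mean of $M(P)$ if it is finite and the centroid of its convex hull otherwise.

For a sample of size $n\ge p+1$ with empirical distribution $P_n$, *general position* means that no $p+1$ observations lie on a hyperplane. Turning residuals into zeros cannot lower the depth, so the maximal depth is then attained by a fit through $p$ observations. The *conventional median* is the mean of all deepest fits that pass through $p$ observations.

## 3 Examples of shallow averages

**Example 3.1 (A distribution in simple regression).** Let $p=2$, $0<m<\frac13$ and $m_0=1-2m$. With probabilities $m,m_0,m$, let $u$ be uniform on
$$I_1=[-11,-9],\qquad I_0=[-1,1],\qquad I_2=[9,11],$$
respectively. Let $e$ be independent of $u$ and uniform on $\{2\le|e|\le3\}$. Put $y=e$ on $I_0$ and $y=10+e$ elsewhere. We show that every averaging rule satisfies
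$$\Delta^*=m/2,\qquad \Delta(A(P))\ge m.\tag{2}$$

For a line $y=c+au$, write $F_j=E[\operatorname{sgn}r;\ u\in I_j]$. Taking in (1) functions $h$ of constant sign on each interval gives
$$2\Delta\ge\max\{|F_0+F_1+F_2|,\ |F_0|+|F_1-F_2|\}.$$
If $F_1<m$ and $F_2<m$, the line reaches height $7$ somewhere on $I_1$ and somewhere on $I_2$. Then $F_0=-m_0$, so $2\Delta>m$. If $F_1=m$, then $2\Delta\ge m+|F_0+F_2|$. The case $F_2=m$ is symmetric.

For all lines near $y=u$, the residual has the sign of $e$ on $I_0\cup I_2$, so $2\Delta\le m$. Hence $\Delta^*=m/2$, the set $M(P)$ has positive area, and each deepest line satisfies $F_0+F_1=0$ or $F_0+F_2=0$.

Fix $a$. All $F_j$ are nonincreasing in $c$, and
$$F_0=-m_0\operatorname{sgn}(c)\,P\big(|e-au|<|c|\ \big|\ u\in I_0\big).$$
Given $u\in I_0$, the support of $|e-au|$ is an interval containing $2$. So $F_0$ is strictly decreasing near any $c$ with $|c|>2$ and $|F_0|\le m<m_0$. Each of the two equations therefore has at most one root with $|c|>2$.

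It follows that almost every deepest line has $|c|\le2$. By symmetry, the centroid of $M(P)$ is a horizontal line with $|c|\le2$. For this line $F_0=0$ and $F_1=F_2=m$, which proves (2). ∎

**Example 3.2 (A sample in simple regression).** Take an integer $k\ge1$, an even integer $l\ge k+3$, and a sufficiently small $\varepsilon>0$. Form a sample of $n=4k+2l+3$ points in general position, with distinct abscissae and symmetric in the $y$-axis, from three clusters.

- The middle cluster consists of $(0,0)$ and $l$ mirror pairs. Each paired point is within $\varepsilon$ of $(0,1)$ (high) or of $(0,-1)$ (low). Read from the left, the $l$ points with $u<0$ are alternately high and low. The outermost pair is strictly the highest.
- The right cluster consists of $2k+1$ points within $\varepsilon$ of $(1,3)$. Read from the left, it has the point $(1,3)$ and then points alternately below and above $y=3u$.
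- The left cluster is the mirror image of the right one.

Call a sequence of signs with at most one change a *test*. Then $n\mathrm{RD}$ is the least number of mismatches between the residual signs and a test. A zero residual always counts as a mismatch.

For the line $y=3u$, the middle and right clusters contain two zeros and $l+k$ signs of each kind. The partial sums of these signs lie in $\{-1,0,1\}$. Hence this line has $n\mathrm{RD}\ge l+k+1$.

Now consider any line. Suppose first that the left cluster and the leftmost middle point lie strictly above it. Use the constant test $+$ and the test that changes from $+$ to $-$ just after that point. Together they have at most $2l+2k+3$ mismatches, so $n\mathrm{RD}\le l+k+1$. The mirror case is the same.

In the remaining case no middle point is strictly above the line. The tests with signs $(+,-,-)$ and $(-,-,+)$ on the three clusters then have at most $4k+6$ mismatches together. So $n\mathrm{RD}\le2k+3<l+k+1$. Thus $n\mathrm{RD}^*=l+k+1$.

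The last count, with signs reversed, also applies if no middle point is strictly below the line. A deepest line therefore meets the box $[-\varepsilon,\varepsilon]\times[-1-\varepsilon,1+\varepsilon]$. If its slope exceeded $5$ in absolute value, the outer clusters would lie on opposite sides of it. Two tests changing sign on either side of the middle cluster would then give $n\mathrm{RD}\le l+1$. So every deepest line has intercept at most $1+6\varepsilon$ in absolute value.

At most $n^2$ lines are averaged, and one of them is $y=3u$. The conventional median is thus a horizontal line $y=c$ with
$$|c|\le(1-n^{-2})(1+6\varepsilon)<1-\varepsilon.$$
At most $l+1$ points lie on or below it, so its depth is at most $2\mathrm{RD}^*-\frac12+\frac1{2n}$. For odd $k$ and $l=k+3$, this bound equals $\frac16+\frac5{2n}$. ∎

**Example 3.3 (Data along the edges of a cone).** Let $u_1,\dots,u_p$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{p-1}$. Let $\rho$ be the orthogonal map that permutes them cyclically; it acts on observations by fixing $y$.

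Write a fit as $c+\ell(u)$ with $\ell$ linear. Its *slopes* $a_j=\ell(u_j)$ can be any $p$ numbers with sum zero. The fits fixed by $\rho$ are exactly the horizontal ones.

Fix $0<m\le1/p$, and put $L=pm$ and $m_0=1-L$. For a probability vector $\lambda\in\mathbb R^p$, put $m_j=L\lambda_j$. Let $t,e,\xi$ be independent, with $t$ uniform on $[1,2]$, $e$ uniform on $[-\frac12,\frac12]$, and $\xi$ standard normal in $\mathbb R^{p-1}$. For $\tau>0$, let $P_{\tau,\lambda}$ be the law of
$$Z=\begin{cases}(tu_j+\tau^2\xi,\ t+\tau e)&\text{with probability }m_j\quad(\text{leg }j,\ 1\le j\le p),\\ (\tau^2\xi,\ e)&\text{with probability }m_0\quad(\text{the center}).\end{cases}$$
It has a density. For uniform $\lambda$ we write $P_\tau$; this distribution is invariant under $\rho$.

Let $\beta^{(i)}$ be the fit with $c=0$ and $a_j=1$ for all $j\ne i$. Outside leg $i$, its residual has the sign of $e$ except on an event whose probability tends to zero with $\tau$. That sign is symmetric and independent of $u$. So (1) gives
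$$2\Delta(\beta^{(i)};P_{\tau,\lambda})\le m_i+o(1)\qquad(\tau\to0),\tag{3}$$
uniformly in $\lambda$.

For lower bounds, take any sequence of triples $(\tau,\lambda,\beta)$ with $\tau\to0$. The fits may be unbounded, so we multiply the residual by $\theta=(1+\|\beta\|^2)^{-1/2}$. It then has the form $\theta y-c-\ell(u)$, where $c$, $\ell$ and $a_j$ now denote the rescaled quantities.

Pass to a subsequence along which $\theta$, $c$, the $a_j$, the $m_j$, and the quantities
$$D=2\Delta(\beta;P_{\tau,\lambda}),\qquad F_0=E[\operatorname{sgn}r;\ \text{center}],\qquad F_j=E[\operatorname{sgn}r;\ \text{leg }j]$$
all converge. We use the same letters for the limits and put $k_j=\theta-a_j$. Then $\sum_jk_j=p\theta\ge0$, and $c,k_1,\dots,k_p$ are not all zero.

**Lemma 3.1** These limits satisfy the following.

(i) $D\ge F_0+F_1+\dots+F_p$.

(ii) If $c<0$, then $D\ge L$.

(iii) If $c=0$, then $D\ge\sum_{j:\,k_j\ne0}m_j$.

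(iv) If $c>0$, then $D\ge L-m_i-F_i-F_0$ for every $1\le i\le p$. Moreover $F_0\le0$, and $F_0=-m_0$ if $c\ge\theta/2$.

**Proof:** The rescaled residual converges almost surely to $k_jt-c$ on leg $j$ and to $\theta e-c$ on the center. If $h$ is affine with $h(0)\ne0$, then $\operatorname{sgn}h(u)$ converges almost surely to $\operatorname{sgn}h(tu_j)$ and $\operatorname{sgn}h(0)$, respectively. We insert suitable $h$ in (1). For (i), take $h=1$.

(ii) Here $F_0\ge0$. Take $h(0)=-c$. Give $h$ slope $k_j$ where $k_j<0$, and nonnegative slopes elsewhere. The slopes can be made to sum to zero because some $k_j\ge0$. In the limit, the sign of $h$ matches the residual sign on every leg. So $D\ge L+F_0$.

(iii) Choose $\sigma_j\in\{\pm1\}$ with $\sigma_j=\operatorname{sgn}k_j$ if $k_j\neq0$, and with $\sigma_jF_j\ge0$ otherwise. If the $\sigma_j$ are not all equal, give $h$ slopes of these signs and a sufficiently small $h(0)\ne0$ with $h(0)F_0\ge0$.

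If they are all equal, then $\theta>0$, since otherwise the $k_j$ would take both signs. Thus $F_0=0$, and we take $h=\sigma_1$. In both cases $D\ge\sum_{j\ge1}\sigma_jF_j$, which gives the claim.

(iv) Take $h(0)=-c$ and slopes $\max(k_j,0)$ for $j\ne i$. The remaining slope is nonpositive. In the limit, the sign of $h$ matches the residual sign on all legs $j\ne i$, and it is negative on leg $i$ and on the center. This proves the inequality. The statements about $F_0$ follow from $F_0=m_0E\operatorname{sgn}(\theta e-c)$. ∎

Suppose now that $p\ge3$ and $\lambda$ is uniform. If $c>0$, adding (i) to the $p$ inequalities in (iv) gives
$$(p+1)D\ge(p-1)(L-F_0)\ge p(p-1)m,$$
so $D\ge3m/2$. By (ii) and (iii), $D<3m/2$ is therefore possible only if $c=0$ and exactly one $k_i$ is nonzero. In that case $\theta>0$ and the fits converge to $\beta^{(i)}$. Together with (3), this proves the following statement.

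**(C)** Let $p\ge3$, and fix neighborhoods of $\beta^{(1)},\dots,\beta^{(p)}$. For all small $\tau$, the set $\{\beta:2\Delta(\beta;P_\tau)\le5m/4\}$ lies in their union. It contains $M(P_\tau)$ and every $\beta^{(i)}$.

## 4 Depth of unique regression medians

### 4.1 The cost of averaging

**Proposition 4.1** (i) Let $P\in\mathcal P$. If $\bar\beta$ is a convex combination of $q$ fits of deficit at most $d$, then $\Delta(\bar\beta)\le\min(q,p)\,d$.

(ii) For every averaging rule $A$ and every $\delta\in[\frac1{p+1},\frac12]$,
$$\Gamma(A,\delta)=\max\Big\{0,\ \tfrac12-p\big(\tfrac12-\delta\big)\Big\}.$$

**Proof:** (i) Let the fits be $\beta_1,\dots,\beta_q$, assumed distinct, with residuals $r_1,\dots,r_q$. For $w=\beta_j-\beta_i$ we have $r_i-r_j=x^\top w$. Hence
$$P(r_ir_j<0)=f(\beta_i,w)-f(\beta_j,w)\le2d.$$

Fix $v\ne0$, and let $J$ be the number of indices with $r_i\,x^\top v>0$. On the event $r(\bar\beta)x^\top v>0$ we have $J\ge1$, and so $q\le J+J(q-J)$. Almost surely, $J(q-J)$ is the number of pairs $i<j$ with $r_ir_j<0$. Taking expectations,
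$$q\,f(\bar\beta,v)\le q\big(\tfrac12+d\big)+\binom q2\,2d.$$
Thus $f(\bar\beta,v)\le\frac12+qd$ for every $v$, that is, $\Delta(\bar\beta)\le qd$.

By Carathéodory's theorem, it remains to treat a point $\bar\beta$ interior to a simplex with $p+1$ of the fits as vertices. Choose $v$ with $f(\bar\beta,v)=\mathrm{RD}(\bar\beta)$. Follow the ray from $\bar\beta$ in direction $v$ to a boundary point $\gamma$ of the simplex. By Proposition 2.1(ii), $\Delta(\bar\beta)\le\Delta(\gamma)$. Since $\gamma$ is a convex combination of $p$ vertices, $\Delta(\gamma)\le pd$.

(ii) Part (i) gives the lower bound. The case $\delta=\frac12$ is immediate, because the standard normal distribution has $\mathrm{RD}^*=\frac12$. Let $\delta<\frac12$. For $p=2$, use (2) with $m\uparrow1-2\delta$.

For $p\ge3$, take $P_\tau$ with $m<\min(1-2\delta,1/p)$. By (3), $\mathrm{RD}^*(P_\tau)\ge\delta$ for small $\tau$. The fit $A(P_\tau)$ is horizontal by equivariance, and its intercept tends to zero by (C). Lemma 3.1(iii) applies with all $k_j=1$ and gives
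$$\limsup_{\tau\to0}\mathrm{RD}(A(P_\tau);P_\tau)\le\tfrac12-\tfrac{pm}2.$$
Now let $m\uparrow\min(1-2\delta,1/p)$. ∎

### 4.2 Refitting the intercept

**Proposition 4.2** Let $P\in\mathcal P$, let $\bar\beta$ be a convex combination of fits of deficit at most $d$, and put $\alpha=\frac12-(p-1)d$. Then the directions of all rays from $\bar\beta$ that miss $R_\alpha$ lie in one open halfspace bounded by a hyperplane through $0$.

In particular, every straight line through $\bar\beta$ in the parameter space contains a fit of deficit at most $(p-1)d$. Such a fit can thus be obtained from $\bar\beta$ by changing only the intercept.

The proof rests on two lemmas. The first is a continuous relative of the planar wedge lemma of [10].

**Lemma 4.1** Let $P\in\mathcal P$, $f(\beta,v)<\alpha$ and $f(\beta,w)<\alpha$. There is a continuous function $a$ on $[0,\infty)$, with $0\le a(t)\le t$, such that
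$$\gamma(t)=\beta+a(t)v+(t-a(t))w$$
satisfies $f(\gamma(t),v)<\alpha$ and $f(\gamma(t),w)<\alpha$ for all $t\ge0$.

**Proof:** Let $H$ be the event $(x^\top v)(x^\top w)>0$. For $\gamma=\beta+av+bw$ with $a,b\ge0$, put
$$f_1(a,b)=P\big(H,\ r(\gamma)x^\top v>0\big),\qquad f_2(a,b)=P\big(H^c,\ r(\gamma)x^\top v>0\big).$$
These functions are continuous, and
$$f(\gamma,v)=f_1+f_2,\qquad f(\gamma,w)=f_1+P(H^c)-f_2.\tag{4}$$
Moreover,
$$r(\gamma)x^\top v=r(\beta)x^\top v-a(x^\top v)^2-b(x^\top v)(x^\top w).$$
It follows that $f_1(a,b)\le f_1(0,0)$. It also follows that $f_2$ is nonincreasing in $a$ and nondecreasing in $b$.

Choose $\varepsilon>0$ with $\max\{f(\beta,v),f(\beta,w)\}+\varepsilon<\alpha$, and consider the equation
$$f_2(a,t-a)-f_2(0,0)=\varepsilon\,\frac{2a-t}{1+t},\qquad0\le a\le t.$$
The left side is nonincreasing in $a$, nonnegative at $a=0$ and nonpositive at $a=t$. The right side is strictly increasing, nonpositive at $a=0$ and nonnegative at $a=t$. So there is a unique root $a(t)$. It is continuous in $t$, because it is locally bounded and has a closed graph.

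Along the resulting path, $f_2$ stays within $\varepsilon$ of $f_2(0,0)$. The conclusion follows from (4). ∎

**Lemma 4.2** Let $P\in\mathcal P$ and $0<\alpha\le\frac12$. The complement of $R_\alpha$ in the sphere $\mathbb S^p=\mathbb R^p\cup\{\infty\}$ is simply connected.

**Proof:** The complement is open, and it is the union of $\{\infty\}$ and the open sets $U_v=\{\beta:f(\beta,v)<\alpha\}$. By Proposition 2.1(ii), $U_v+tv\subset U_v$ for $t\ge0$. Every point of the complement is therefore joined to $\infty$ by a ray within it, so the complement is path connected.

Take a loop in the complement. Since $p\ge2$, we may deform it to avoid $\infty$. Split it into consecutive arcs $\gamma_1,\dots,\gamma_N$ with $\gamma_j\subset U_{v_j}$, indexed cyclically. The initial point $\beta_j$ of $\gamma_j$ lies in $U_{v_{j-1}}\cap U_{v_j}$.

The vectors $v_{j-1}$ and $v_j$ do not point in opposite directions, because $f(\beta_j,v)+f(\beta_j,-v)=1\ge2\alpha$. Hence there is $\kappa>0$ such that
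$$\|av_{j-1}+bv_j\|\ge\kappa(a+b)\qquad\text{for all }j\text{ and all }a,b\ge0.\tag{5}$$
Lemma 4.1 gives a path $\pi_j$ that starts at $\beta_j$ and stays in $U_{v_{j-1}}\cap U_{v_j}$. By (5), it tends to $\infty$.

Up to a change of base point, the original loop is homotopic to the product of the loops $\pi_j^{-1}\gamma_j\pi_{j+1}$ based at $\infty$. The $j$th of these lies in $U_{v_j}\cup\{\infty\}$. Translate it by $tv_j$ and let $t$ run from $0$ to $\infty$. It stays in that set, and (5) shows that this homotopy is continuous at $\infty$. Each factor is thus contracted to the constant loop. ∎

**Proof of Proposition 4.2:** There is nothing to prove if $\bar\beta\in R_\alpha$. So assume $\bar\beta\notin R_\alpha$, which implies $0<\alpha\le\frac12$.

By Carathéodory's theorem, $\bar\beta$ lies in the relative interior of a simplex $S$ whose vertices have deficit at most $d$. By Proposition 4.1(i), every face of $S$ with at most $p-1$ vertices lies in $R_\alpha$. Hence $S$ has $p$ or $p+1$ vertices.

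Let $\sigma$ be a face of $S$ with $p$ vertices. Its relative boundary $\partial\sigma$ is a $(p-2)$-sphere contained in $R_\alpha$. A closed curve that meets $\sigma$ exactly once, crossing from one side to the other at an interior point, has linking number $\pm1$ with $\partial\sigma$. It is not contractible in $\mathbb S^p\setminus\partial\sigma$. By Lemma 4.2, no such curve can avoid $R_\alpha$. We apply this to curves made of two rays from $\bar\beta$ and the point $\infty$.

**Case I** *$S$ has $p$ vertices.* A ray from $\bar\beta$ that misses $R_\alpha$ cannot lie in the hyperplane spanned by $S$, since it would hit $\partial S$. Two such rays on opposite sides of that hyperplane would form an excluded curve. So all of them point to the same side.

**Case II** *$S$ has $p+1$ vertices.* A ray from $\bar\beta$ that misses $R_\alpha$ leaves $S$ through the relative interior of one facet and meets no other facet. Two such rays through different facets would form an excluded curve. So all of them leave through the same facet.

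In both cases the directions lie in one open halfspace. This halfspace cannot contain two opposite directions, which proves the statement about lines. ∎

### 4.3 The best possible rule

Put
$$\psi_p(\delta)=\max\Big\{\tfrac1{p+1},\ \tfrac12-(p-1)\big(\tfrac12-\delta\big)\Big\}.$$

**Proposition 4.3** (i) There is an equivariant rule $T$ such that $\mathrm{RD}(T(P);P)\ge\psi_p(\mathrm{RD}^*(P))$ for every $P\in\mathcal P$.

(ii) If a rule $T$ is equivariant or continuous, then $\Gamma(T,\delta)\le\psi_p(\delta)$ for every $\delta\in[\frac1{p+1},\frac12]$.

Thus $\psi_p(\delta)$ is exactly the best guarantee of an equivariant rule.

For $P\in\mathcal P$, the region $\{\mathrm{RD}\ge\mathrm{RD}^*/2\}$ is compact and has nonempty interior. The mean and covariance of the uniform distribution on it give the parameter space an origin and a Euclidean norm. Both depend equivariantly on $P$. We use them in the next lemma, which adapts the fixed point approach to center points of [1, 2, 4].

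**Lemma 4.3** For every $P\in\mathcal P$, there is a fit of depth at least $1/(p+1)$ that is fixed by all $g\in\mathcal G$ with $gP=P$.

**Proof:** With the origin and norm just chosen, these maps act orthogonally on fits. Let $G$ be the closure of the resulting subgroup of the orthogonal group, and let $W$ be its fixed subspace. By continuity, $f(g\beta,gv)=f(\beta,v)$ for all $g\in G$.

Suppose that $V(\beta)=\{v\ne0:f(\beta,v)<1/(p+1)\}$ is nonempty for every $\beta\in W$. Given $\beta\in W$, choose $v\in V(\beta)$. For all $\gamma\in W$ near $\beta$ we have $v\in V(\gamma)$, and hence $Gv\subset V(\gamma)$. The Haar average of $gv$ therefore lies in $W\cap\operatorname{conv}V(\gamma)$ for all such $\gamma$. Also, by Proposition 2.1(iii), $\gamma\in V(\gamma)$ when $\|\gamma\|$ is large.

A partition of unity now gives a continuous map $\varphi:W\to W$ with $\varphi(\gamma)\in\operatorname{conv}V(\gamma)$ everywhere and $\varphi(\gamma)=\gamma$ outside a ball. By Proposition 2.1(iv), $\varphi$ has no zero. This is impossible if $W=\{0\}$. Otherwise it contradicts Brouwer's no-retraction theorem. ∎

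**Proof of Proposition 4.3:** (i) Choose one distribution $P$ in each $\mathcal G$-orbit of $\mathcal P$, and a fit $\beta$ for it as in Lemma 4.3. Put $T_0(gP)=g\beta$. This is well defined because $\beta$ is fixed by the symmetries of $P$. The rule $T_0$ is equivariant and always has depth at least $1/(p+1)$.

Next, let $\bar\beta=A(P)$ for an averaging rule $A$, and let $\alpha=\frac12-(p-1)\Delta^*$. If $\bar\beta\in R_\alpha$, put $T_1(P)=\bar\beta$.

Otherwise $\{v\ne0:f(\bar\beta,v)<\alpha\}$ is a nonempty open cone. By Propositions 2.1(ii) and 4.2, it lies in an open halfspace with $0$ on its boundary. So the centroid $w$ of its intersection with the unit ball of the norm chosen above is nonzero. By Proposition 4.2 and compactness, there is a largest real $t$ with $\bar\beta+tw\in R_\alpha$. Put $T_1(P)=\bar\beta+tw$.

Every step in the definition of $T_1$ is equivariant. Let $T(P)=T_1(P)$ if this fit has depth at least $1/(p+1)$, and $T(P)=T_0(P)$ otherwise.

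(ii) We may assume $\delta<\frac12$. Use Example 3.3 with $m<\min\{1-2\delta,\frac1{p+1}\}$, so that $m\le m_0$. Some leg always has mass at most $m$. By (3), $\mathrm{RD}^*(P_{\tau,\lambda})\ge\delta$ for all $\lambda$ once $\tau$ is small.

For a fit $\beta$ with unrescaled slopes $a_1,\dots,a_p$, define a probability vector $\Phi(\beta)$ by
$$\Phi_j(\beta)=\frac{(\frac12-a_j)^+}{\sum_i(\frac12-a_i)^+}.$$
The denominator is at least $p/2$, so $\Phi$ is continuous. For every $\tau$ there is a $\lambda$ with
$$\lambda=\Phi\big(T(P_{\tau,\lambda})\big).\tag{6}$$
If $T$ is continuous, this follows from Brouwer's fixed point theorem. If $T$ is equivariant, the uniform vector works, because $T(P_\tau)$ is horizontal.

Apply Lemma 3.1 to these $\lambda$ and the fits $T(P_{\tau,\lambda})$ as $\tau\to0$. In terms of the rescaled limits, (6) becomes
$$\lambda_j\sum_i(\theta/2-a_i)^+=(\theta/2-a_j)^+.$$
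The sum is positive if $\theta>0$. It is also positive if $\theta=c=0$, since the $a_i$ then sum to zero without all vanishing. In these cases
$$m_j>0\quad\text{implies}\quad k_j>\theta/2.\tag{7}$$

Choose a leg $i$ with $m_i\le m$. There are three possibilities.

- If $c\le0$, then Lemma 3.1(ii), (iii) and (7) give $D\ge L$.
- If $0<c<\theta/2$, then (7) gives $F_j=m_j$ for all $j\ge1$. Averaging Lemma 3.1(i) and (iv) gives $D\ge L-m_i$.
- If $c>0$ and $c\ge\theta/2$, then Lemma 3.1(iv) gives $D\ge L-2m_i+m_0$.

In every case $D\ge(p-1)m$. Hence $\Gamma(T,\delta)\le\frac12-\frac{(p-1)m}2$. Letting $m\uparrow\min\{1-2\delta,\frac1{p+1}\}$ gives $\psi_p(\delta)$. ∎

### 4.4 The sample case

**Proposition 4.4** Write $\delta_n=\mathrm{RD}^*(P_n)$, and let $\eta>0$.

(i) For a sample of size $n\ge p+1$ in general position, every convex combination $\bar\beta$ of deepest fits satisfies
$$\mathrm{RD}(\bar\beta;P_n)\ge\tfrac12-p\big(\tfrac12-\delta_n\big)-\tfrac{2p(p+1)}n.$$
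Some fit that differs from $\bar\beta$ at most in its intercept has depth at least $\frac12-(p-1)(\frac12-\delta_n)-\frac{2p^2}n$.

(ii) For $p\ge3$, there are arbitrarily large samples in general position with $\delta_n\ge\frac12-\frac1{2p}-\eta$ in which every observation lies strictly above the conventional median.

(iii) For $p\ge2$ and $\frac1{p+1}\le\delta<\frac12$, there are arbitrarily large samples in general position with $\delta_n\ge\delta-\eta$ at which every equivariant function of $P_n$ has depth at most $\psi_p(\delta)+\eta$.

**Proof:** (i) Spread each observation uniformly over a ball. Take the balls so small that no hyperplane meets more than $p$ of them, and call the resulting distribution $\tilde P$. For any $\beta$ and $v\ne0$, the product $r(\beta)x^\top v$ has a constant nonzero sign on each of all but at most $2p$ balls. Hence
$$|\mathrm{RD}(\beta;\tilde P)-\mathrm{RD}(\beta;P_n)|\le2p/n.$$
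Apply Propositions 4.1(i) and 4.2 to $\tilde P$ with $d=\frac12-\delta_n+\frac{2p}n$.

For (ii) and (iii), draw $N$ independent observations from $P_\tau$ and include all their images under powers of $\rho$. This gives a $\rho$-invariant sample of size $n=pN$. Its empirical distribution is the mean of $p$ empirical distributions of i.i.d. samples from $P_\tau$. The sets in Definition 2.1 form a Vapnik–Chervonenkis class. Therefore, almost surely,
$$\sup_\beta|\mathrm{RD}(\beta;P_n)-\mathrm{RD}(\beta;P_\tau)|\to0.\tag{8}$$

The sample is almost surely in general position. To see this we use a Vandermonde argument familiar from finite Gabor frames (cf. Malikiosis (2015)[3]). On the homogeneous vectors $z=(1,u,y)$, the map $\rho$ acts linearly. It has a complex eigenbasis $e_0,\dots,e_p$ with eigenvalues $\omega^0,\dots,\omega^p$, where $\omega$ is a primitive $p$th root of unity.

Any $p+1$ sample points have the form $\rho^sz_i$, $s\in S_i$, where $S_i\subset\{0,\dots,p-1\}$ and $\sum_i|S_i|=p+1$. Their determinant is a polynomial that is homogeneous in each $z_i$. Split $\{0,\dots,p\}$ into intervals $K_i$ of sizes $|S_i|$, and substitute $z_i=\sum_{j\in K_i}e_j$. The matrix becomes block diagonal, with blocks $(\omega^{js})_{j\in K_i,\,s\in S_i}$. Up to column factors these are nonsingular Vandermonde matrices. So the polynomial is nonzero. By homogeneity it remains nonzero when the first coordinates are set to $1$, and it therefore vanishes with probability zero.

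(ii) Take $m=1/p$, so that the center has no mass. By (3) and (C), we can fix $\tau<1$ such that $\Delta^*(P_\tau)<\min\{\frac m2+\eta,\frac{5m}8\}$ and every fit with $\Delta\le\frac{5m}8$ has intercept below $\frac12$. By (8), for large $N$ we have $\delta_n\ge\frac12-\frac1{2p}-\eta$, and all deepest sample fits have intercept below $\frac12$. Their mean is horizontal by symmetry, whereas every observation has $y>\frac12$.

(iii) The proof of Proposition 4.3(ii) applies to any sequence of horizontal fits at $P_\tau$. So we can choose $m$ and $\tau$ such that $\mathrm{RD}^*(P_\tau)\ge\delta$ and all horizontal fits have depth at most $\psi_p(\delta)+\eta/2$. An equivariant estimator is horizontal at a $\rho$-invariant sample. Now apply (8). ∎

**Remarks 4.1**

(I) For $p=2$, the center point theorem gives $\delta_n\ge\frac13$. Proposition 4.4(i) then shows that the conventional median has depth at least $\frac16-\frac{12}n$. Example 3.2 shows that $\frac16$ cannot be improved. The zero depth observed in [12] is thus a small-sample effect in simple regression. For $p\ge3$ it persists in arbitrarily large samples.

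(II) Convolving $P_{\tau,\lambda}$ with a sufficiently concentrated spherical normal law changes it by at most $\tau$ in total variation, uniformly in $\lambda$. This preserves the symmetry and changes every depth by at most $\tau$. So the upper bounds in Proposition 4.3(ii), and in Proposition 4.1(ii) for $p\ge3$, hold already for smooth, strictly positive densities.

(III) The restriction on hyperplanes cannot be dropped. For the uniform distribution on $\{y=|u|,\ 1\le|u|\le2\}$, the lines $y=\pm u$ have depth $\frac12$, and their midpoint has depth $0$. A configuration of this type is used in Z19 for Carrizosa depth.

(IV) By Alexander duality, Lemma 4.2 implies that a nonempty region $R_\alpha$ has no reduced Čech cohomology in degrees $p-1$ and $p-2$. For $p=2$ it is therefore connected, whereas (C) gives disconnected regions for every $p\ge3$. The shape of such regions for finite arrangements is studied in [10], and we claim no novelty for these two qualitative facts.

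Lemma 15 in the arXiv version of [8] states that nonempty regions of *open* regression depth are contractible in every dimension. That statement cannot replace Lemma 4.2, because it fails for $p\ge3$. In general position the open depth differs from RD by at most $p/n$, so (3), (C) and (8) give disconnected regions for it too.

## 5 Concluding remarks

**Does changing the estimator avoid the loss?**

Z19 favors the median induced from projection regression depth on the ground of uniqueness. Proposition 4.3(ii) uses only equivariance under one orthogonal map of the regressors. It therefore covers every single-valued equivariant version of that median, and of any other estimator. There are distributions with maximal depth almost $\frac{p}{2(p+1)}$ at which none of them has regression depth appreciably above $\frac1{p+1}$. This concerns RD only, and says nothing about other performance criteria.

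**What should be done after averaging?**

Proposition 4.2 suggests maximizing the depth over the intercept. Intercept adjustment is a familiar step for other robust estimators (Rousseeuw and Leroy (1987)[7]). Here it attains the guarantee $\psi_p(\delta)$ on $\mathcal P$ whenever $\delta\ge\frac p{2(p+1)}$. In simple regression it returns an exactly deepest line for every $P\in\mathcal P$.

**What remains open?**

We have not determined the best guarantee of a continuous rule. For $0<\eta<1$, consider the centroid of the parameter space with weight $(\mathrm{RD}(\beta)-(1-\eta)\mathrm{RD}^*)^+$. This rule is equivariant. It is continuous because, under convergence in total variation, the weights converge uniformly and eventually share a compact support. By Proposition 4.1(i), its deficit is at most $p(\Delta^*+\eta/2)$. So, up to an arbitrarily small additive loss, the best factor for continuous rules lies between $p-1$ and $p$.

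The rule $T_0$, which secures depth $1/(p+1)$, is defined by a choice on orbits, and we claim no regularity for it. Whether a continuous rule on $\mathcal P$ can guarantee that depth is not settled here.

**Summary and conclusion**

For distributions that give no mass to hyperplanes, uniqueness by averaging multiplies the deficit by $p$ in the worst case, until the depth reaches zero. The best equivariant rule multiplies it by $p-1$, until the depth reaches the center point level $1/(p+1)$. Only in simple regression can an equivariant rule always select a deepest fit.
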